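# A Sharp Threshold for Root-N Accuracy in SABL Optimization with a Fixed Number of Metropolis Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Durham and Geweke (2015) showed that the SABL optimization algorithm raises the power of its target by an asymptotically constant factor $1+\rho$ per cycle, and that its particles estimate both the mode and the Hessian. Their arguments treat the particles as exact draws. This paper determines the numerical error with $N$ particles. It treats a version of the algorithm with adaptive powers and proposal variances, one particle group, multinomial resampling, a fixed proposal scale factor, and a fixed number $m$ of Metropolis steps per cycle. The objective is bounded on a bounded subset of $\mathbb R^k$ and has a unique, smooth, nondegenerate interior global mode. The number of cycles is subpolynomial in $N$ but large enough for the final power to outgrow $N^{2/k}$.

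Let $s_0$ be the limiting rejection probability at the mode and put $\gamma=2m\log(1/s_0)/[k\log(1+\rho)]$. If $\gamma>1/2$ there is a root-$N$ central limit theorem. If $\gamma=1/2$ a factor $(\log N)^{1/2}$ is lost. If $\gamma<1/2$ the error has order $N^{-\gamma}$ and explicit semistable limit laws. These orders are attained by the particle mean and, for $k\ge2$, by the particle variance. In this setting the exact ceiling on power growth per Metropolis step compatible with root-$N$ accuracy is therefore $s_0^{-4/k}$.

## 1 Introduction

The sequentially adaptive Bayesian learning (SABL) algorithm maximizes a function $h$ by carrying a population of particles through distributions with kernels $p^{(0)}(x)e^{rh(x)}$. It chooses each increase in the power $r$ to hold the relative effective sample size at a target $\eta$. Durham and Geweke (2015, Propositions 4 and 5) establish two properties of this procedure near a regular mode. The standardized target becomes normal, so the particle variance estimates the inverse Hessian. The power grows geometrically, at a rate that depends only on $\eta$ and the dimension.

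That rate can be made as large as one likes by lowering $\eta$, and each cycle can be made cheaper by taking fewer Metropolis steps. Neither proposition registers any cost, because both concern infinitely many particles. This paper finds how far these improvements can go with $N$ particles, when the number of Metropolis steps per cycle and the proposal scale factor are fixed. There is an explicit boundary. On one side the usual central limit theorem holds. On the other the error is larger by a power of $N$ and is not normal, although the power sequence behaves exactly as Durham and Geweke predict.

Classical central limit theorems for sequential Monte Carlo hold the number of cycles fixed (Chopin, 2004; Del Moral, 2004), as do their extensions to adaptive powers and proposals (Beskos et al., 2016). Bounds over many cycles give sufficient conditions in terms of drift, contraction or mixing of the mutation kernel. See Whiteley (2012), Schweizer (2012), Giraud and Del Moral (2017), Marion et al. (2023), Han et al. (2025) and Le Fay et al. (2026).

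The closest precedent is Dau and Chopin (2022, Proposition 5). They study an artificial model with nested sets, in which a particle either stays put or is redrawn exactly from the target. They find the number of steps below which the fixed-horizon asymptotic variance explodes with the horizon, and the boundary found here has the same form. The present paper establishes that boundary for the Metropolis random walk, with adaptation, on general objectives with a regular global mode. It also finds the rate and limit law of the actual error on both sides of the boundary and on it.

A transition from normal to stable fluctuations is known in the theory of semipushed population fronts (Birzu et al., 2018; Tourniaire, 2021). The mechanism here is analogous, but no result from that literature is used.

Section 2 states the algorithm and the conditions. Section 3 gives the results, and Section 4 evaluates them in some examples. All proofs are in Section 5.

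## 2 The SABL algorithm for optimization

### 2.1 The optimization problem

Let $X\subset\mathbb R^k$ be a bounded Borel set, $h:X\to\mathbb R$ a bounded Borel function, and $p^{(0)}$ a probability density on $X$. Write $\Pi_r$ for the distribution with density proportional to $p^{(0)}e^{rh}$.

**Condition 1** *Regular global mode.*

*(a) There is an interior point $x^*$ of $X$ with $\sup\{h(x):|x-x^*|\ge\delta\}<h(x^*)$ for all $\delta>0$.*

*(b) Near $x^*$ the function $h$ is three times continuously differentiable, and its Hessian $H$ at $x^*$ is negative definite.*

*(c) The density $p^{(0)}$ is bounded away from $0$ and $\infty$ on $X$ and is Lipschitz near $x^*$.*

Local modes and discontinuities away from $x^*$ are allowed. No mixing condition is assumed.

### 2.2 The three phases

Fix $\eta\in(0,1)$, $c>0$ and an integer $m\ge1$.

- Set $r_0=0$ and draw $x_1^{(0)},\dots,x_N^{(0)}$ independently from $p^{(0)}$.
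- For cycles $\ell=1,\dots,L$:
  - Correction (C) phase. Choose $r_\ell>r_{\ell-1}$ so that the weights $w_i=\exp\{(r_\ell-r_{\ell-1})h(x_i^{(\ell-1)})\}$ satisfy $(\sum w_i)^2=\eta N\sum w_i^2$. Let $\Sigma_\ell$ be $c$ times the variance matrix of the weighted particles.
  - Selection (S) phase. Resample $N$ particles multinomially.
  - Mutation (M) phase. Move each particle independently by $m$ Metropolis steps with target $\Pi_{r_\ell}$ and increments $\mathcal N(0,\Sigma_\ell)$.

Any convention may be used if $r_\ell$ does not exist or $\Sigma_\ell$ is singular. These events will have vanishing probability.

The SABL software differs in several respects. It uses several particle groups, defaults to residual resampling, computes the variance just after selection, and adjusts $c$ and $m$ from the particles. The results below concern the algorithm as stated here.

Define

$$\rho=\eta^{-2/k}-1+\big[(\eta^{-2/k}-1)\eta^{-2/k}\big]^{1/2},\qquad a=(1+\rho)^{1/2},\qquad s_0=1-(1+c)^{-k/2},$$

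$$\gamma=\frac{m\log(1/s_0)}{k\log a},\qquad \lambda=a^ks_0^m=a^{k(1-\gamma)}.\tag{1}$$

Here $\rho$ is the limiting power increase ratio of Durham and Geweke. The number $s_0$ is the probability of rejecting a proposal made from the mode of a normal target.

**Condition 2** *Length of the run. The number of cycles $L=L_N$ is nonrandom, $a^{kL}/N\to\infty$, and $\log L/\log N\to0$.*

For example, $L=\lceil(\log N)^2\rceil$ satisfies Condition 2.

## 3 Rates of convergence

### 3.1 The power sequence

Geometric growth survives the passage to finitely many particles, even with one Metropolis step per cycle.

**Proposition 1** *Stability of the powers. Given Conditions 1 and 2, there are $A>0$ and a nonrandom sequence $\bar r_\ell\sim A(1+\rho)^\ell$ such that $\max_{1\le\ell\le L}|r_\ell/\bar r_\ell-1|\to0$ in probability.*

Proof. See Section 5.3. ■

Durham and Geweke propose agreement between $r_\ell/r_{\ell-1}$ and $1+\rho$ as a check on the Hessian approximation. By Proposition 1 this check is passed asymptotically in each of the three regimes below.

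### 3.2 The numerical error

Let $\pi$ denote the $\mathcal N(0,I_k)$ distribution and its density. A *function of interest* is a real function $f$ with $\pi f=0$ and $|f(u)-f(v)|\le C|u-v|(1+|u|+|v|)$. This includes all centered linear and quadratic functions. Its numerical error is

$$e_N(f)=\frac1N\sum_{i=1}^Nf\big((-r_LH)^{1/2}(x_i^{(L)}-x^*)\big)-\int f\big((-r_LH)^{1/2}(x-x^*)\big)\,\Pi_{r_L}(dx).$$

A heuristic explains the role of $\gamma$. A particle very near the mode has $a^k$ expected copies after selection, and a fraction $s_0^m$ of them do not move. Its exact copies therefore multiply by $\lambda$ per cycle until the target has contracted to their distance from the mode. For the nearest of $N$ particles this takes about $\log N/(k\log a)$ cycles and produces about $N^{1-\gamma}$ copies. That exceeds ordinary sampling noise when $\gamma<1/2$.

To state the limits, let $P$ be the Metropolis kernel with target $\pi$ and increments $\mathcal N(0,cI_k)$, and put

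$$QF(u)=a^ke^{-\rho|u|^2/2}\,(P^mF)(au).$$

When $\lambda>1$, Lemma 3 below shows that

$$\phi_f(z)=\lim_{t\to\infty}\lambda^{-t}(Q^tf)(a^{-t}z)\tag{2}$$

exists. Let $W$ be the martingale limit of a Galton–Watson process with one ancestor and Poisson$(\lambda)$ offspring, so that $EW=1$ and $EW^2<\infty$. Put $\psi(y)=e^y-1-y$. For $\gamma<1/2$ define

$$\Lambda_f(\xi)=(1-s_0^m)\,\pi(0)\sum_{j\in\mathbb Z}a^{-kj}\int_{\mathbb R^k}E\,\psi\big(\mathrm i\xi\lambda^jW\phi_f(z)\big)\,dz.\tag{3}$$

**Proposition 2** *Limiting distribution of the error. Given Conditions 1 and 2, the following hold for every function of interest, and all the series and integrals converge.*

*(a) If $\gamma>1/2$, then*
$$N^{1/2}e_N(f)\xrightarrow{d}\mathcal N\Big(0,\ \sum_{t\ge0}\pi\big[(Q^tf)^2\big]\Big).$$

*(b) If $\gamma=1/2$, then*
$$(N/\log N)^{1/2}e_N(f)\xrightarrow{d}\mathcal N\Big(0,\ \frac{\pi(0)}{k\log a}\int\phi_f(z)^2dz\Big).$$

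*(c) If $\gamma<1/2$, then $N^\gamma e_N(f)$ is tight, and for every real $\xi$*
$$E\exp\{\mathrm i\xi N^\gamma e_N(f)\}-\exp\{N\Lambda_f(\xi N^{\gamma-1})\}\to0 .$$

Proof. See Sections 5.4 and 5.5. ■

The limits do not depend on $h$ or $p^{(0)}$. From (3), $\Lambda_f(\lambda\xi)=a^k\Lambda_f(\xi)$. Thus $\Lambda_f$, unless it vanishes, is the exponent of a semistable law with index $1/(1-\gamma)\in(1,2)$ and no normal component. Write

$$n=\lfloor\log N/(k\log a)\rfloor,\qquad\vartheta_N=Na^{-kn}\in[1,a^k).$$

Along any subsequence with $\vartheta_N\to\vartheta$, the limit in (c) has characteristic function $\exp\{\vartheta\Lambda_f(\xi\vartheta^{\gamma-1})\}$.

### 3.3 The mode and the Hessian

The limits are nondegenerate for the quantities that SABL reports. Let $\bar x$ and $\widehat V$ be the mean and variance matrix of the final particles. Let $d_N$ equal $N^{-1/2}$, $(\log N/N)^{1/2}$ or $N^{-\gamma}$ in cases (a), (b) or (c), respectively. Say that $Y_N$ has *exact order* $d_N$ if $Y_N/d_N$ is tight and every subsequential limit law has a density.

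**Proposition 3** *Exact rates. Given Conditions 1 and 2, fix a nonzero $v\in\mathbb R^k$. Then $e_N(f)$ has exact order $d_N$ for $f(u)=v'u$ and, if $k\ge2$, for $f(u)=(v'u)^2-|v|^2$. If also $a^{2L}/N\to\infty$, then*

$$r_L^{1/2}\,v'(\bar x-x^*)\qquad\text{and, if }k\ge2,\qquad v'(r_L\widehat V+H^{-1})v$$

*have exact order $d_N$. In particular, each of these errors is $O_P(N^{-1/2})$ if and only if*

$$(1+\rho)^{1/m}<s_0^{-4/k}.\tag{4}$$

Proof. See Section 5.6. ■

The left side of (4) is the limiting growth factor of the power per Metropolis step. At a given scale $c$, no choice of $\eta$ and $m$ reaches the right side while retaining root-$N$ accuracy. Every smaller growth factor above one is attainable.

## 4 Examples

Table 1 uses the SABL default $\eta=1/2$ and the conventional scale $c=2.38^2/k$ (Roberts et al., 1997). The dimensions are those of the optimization examples in Durham and Geweke (2015). The entries are evaluations of (1), not simulations.

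Table 1: Metropolis steps required for root-$N$ accuracy

| $k$ | $\rho$ | $s_0$ | $\gamma/m$ | Least $m$ satisfying (4) | Error order at $m=3$ |
|---|---|---|---|---|---|
| 2 | 2.414 | 0.739 | 0.246 | 3 | $N^{-1/2}$ |
| 5 | 0.969 | 0.849 | 0.0963 | 6 | $N^{-0.29}$ |
| 10 | 0.562 | 0.894 | 0.0503 | 10 | $N^{-0.15}$ |
| 20 | 0.349 | 0.917 | 0.0288 | 18 | $N^{-0.09}$ |

The exponent is governed by rejection at the mode rather than by the speed of mixing. Since $s_0\to0$ as $c\to0$, a single step with a sufficiently small proposal always gives the root-$N$ rate, although the asymptotic variance may then be large.

These statements are asymptotic in $N$ for a fixed objective. The number of particles needed to approach the limits depends on $h$ and $k$, and may be very large when the global mode is hard to find. Designs in which $m$ grows with $N$ or is chosen from the particles are not covered.

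## 5 Proofs of propositions

Throughout, $C$ and $b$ are positive constants that may change from line to line. They never depend on $N$ or on cycle indices, and $N$ is taken sufficiently large. By Condition 2, $L-n\to\infty$ and every fixed power of $L$ is $N^{o(1)}$.

### 5.1 Scaled coordinates and the reference design

The algorithm is equivariant under invertible affine changes of $x$ and increasing affine changes of $h$. Take $x^*=0$, $h(0)=0$ and $H=-I$. Condition 1 gives $-C|x|^2\le h(x)\le-b|x|^2$ on $X$. For $r\ge1$, with the first term set to zero off $r^{1/2}X$,

$$\big|p^{(0)}(r^{-1/2}u)e^{rh(r^{-1/2}u)}-p^{(0)}(0)e^{-|u|^2/2}\big|\le Cr^{-1/2}e^{-b|u|^2}.\tag{5}$$

This follows from Taylor's theorem when $r^{-1/2}|u|$ is small, and from the quadratic upper bound otherwise. It remains true when the two terms are multiplied by $rh(r^{-1/2}u)$ and $-|u|^2/2$, respectively. Hence $\zeta(r)=\log\int p^{(0)}e^{rh}$ satisfies

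$$\zeta(r)=\text{const}-\tfrac k2\log r+O(r^{-1/2}),\qquad r\zeta'(r)=-\tfrac k2+O(r^{-1/2}).\tag{6}$$

With infinitely many particles, the log relative effective sample size from $r$ to $r'$ is

$$R(r,r')=2\zeta(r')-\zeta(r)-\zeta(2r'-r).$$

Since $\zeta''>0$, this has negative derivative in $r'>r$, and by (6) it decreases from $0$ to $-\infty$. So $R(r,\cdot)=\log\eta$ has a unique root $\Gamma(r)>r$, which is smooth in $r$.

By (6), $R(r,ry)=\frac k2\log[(2y-1)/y^2]+O(r^{-1/2})$ for $y\ge1$, and the leading term equals $\log\eta$ at $y=a^2$. Implicit differentiation gives

$$\Gamma'(r)=\frac{\zeta'(2\Gamma-r)-\zeta'(r)}{2\zeta'(2\Gamma-r)-2\zeta'(\Gamma)}.$$

Therefore

$$\Gamma(r)=a^2r\,[1+O(r^{-1/2})],\qquad r\Gamma'(r)/\Gamma(r)=1+O(r^{-1/2}).\tag{7}$$

Set $\bar r_0=0$ and $\bar r_\ell=\Gamma(\bar r_{\ell-1})$. This sequence diverges because $\Gamma$ has no fixed point. Then (7) gives $\bar r_\ell=Aa^{2\ell}[1+O(a^{-\ell})]$ for some $A>0$. Replacing $h$ by $Ah$ and rescaling $x$, assume $A=1$ as well as $H=-I$.

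In cycle $\ell$ use the coordinate $u=a^\ell x\in X_\ell=a^\ell X$. Put $h_\ell(u)=a^{2\ell}h(a^{-\ell}u)$, so that $-C|u|^2\le h_\ell(u)\le-b|u|^2$. A *design* is $\theta=(\tau_\ell,S_\ell)_{\ell=1}^L$, where $\tau_\ell=a^{-2\ell}r_\ell$ and $S_\ell=a^{2\ell}\Sigma_\ell$. Always $\tau_0=0$.

A design determines target densities $\pi_\ell^\theta(u)\propto p^{(0)}(a^{-\ell}u)e^{\tau_\ell h_\ell(u)}$, Metropolis kernels $P_\ell^\theta$, and

$$G_\ell^\theta(u)=\frac{a^k\pi_\ell^\theta(au)}{\pi^\theta_{\ell-1}(u)}=e^{\zeta(r_{\ell-1})-\zeta(r_\ell)+(a^2\tau_\ell-\tau_{\ell-1})h_{\ell-1}(u)},\qquad Q^\theta_\ell F(u)=G^\theta_\ell(u)\,[(P_\ell^\theta)^mF](au).$$

For every design,

$$\pi^\theta_{\ell-1}Q^\theta_\ell=\pi^\theta_\ell.\tag{8}$$

Write $Q^\theta_{j,\ell}=Q^\theta_{j+1}\cdots Q^\theta_\ell$, the identity when $j=\ell$.

The *reference design* $\bar\theta$ has powers $\bar r_\ell$ and proposal variances equal to $c$ times the target variances. Omit the superscript for this design. By (5),

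$$|\pi_\ell(u)-\pi(u)|\le Ca^{-\ell}e^{-b|u|^2},\qquad\bar S_\ell=cI+O(a^{-\ell}).\tag{9}$$

For $\ell\ge1$, the numbers $\bar\tau_\ell$ and $a^2\bar\tau_\ell-\bar\tau_{\ell-1}$ and the eigenvalues of $\bar S_\ell$ are bounded away from $0$ and $\infty$. Thus $G_\ell(u)\le Ce^{-b|u|^2}$. Also $\pi_\ell$ is bounded below on the intersection of $X_\ell$ with any fixed ball, uniformly in $\ell$.

Let $s_\ell(v)$ be the rejection probability of $P_\ell$ at $v$. Split $Q_\ell=D_\ell+T_\ell$, where

$$D_\ell F(u)=g_\ell(u)F(au),\qquad g_\ell(u)=G_\ell(u)s_\ell(au)^m.$$

The operator $T_\ell$ accounts for at least one acceptance. Bounding acceptance and rejection probabilities by one gives

$$|T_\ell F(u)|\le CG_\ell(u)\int_{X_\ell}e^{-b|y-au|^2}|F(y)|\,dy.\tag{10}$$

Define $g$, $D$ and $T$ in the same way from $Q$. The function $g$ is positive and locally Lipschitz. The acceptance probability of $P$ at $0$ is $(1+c)^{-k/2}$, so $g(0)=\lambda$. By (9), $g_\ell=g\,[1+O(a^{-\ell})]$ uniformly on bounded sets. It follows that for $t\ge1$

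$$D_{j,j+t}1(u)=\prod_{i=1}^tg_{j+i}(a^{i-1}u)\le C\lambda^te^{-b|a^tu|^2}.\tag{11}$$

Indeed, a factor with $|a^{i-1}u|\le1$ is at most $\lambda\exp(C|a^{i-1}u|+Ca^{-i})$, and these exponents have bounded sum. Any other factor is at most $C\lambda e^{-b|a^{i-1}u|^2}$. After halving $b$, the constant $C$ is needed for only boundedly many of them. The last factor supplies the exponential in (11) when $|a^{t-1}u|>1$, and otherwise that exponential is bounded below.

### 5.2 Bounds on the propagators

Let $w(u)=\max(|u|^{-1},e^{|u|-1})\ge1$ and $\|F\|_\beta=\sup_{u\neq0}|F(u)|/w(u)^\beta$. Use the same notation for the induced operator norm. The origin can be ignored, since almost surely no particle is there.

Call $\beta$ *admissible* if $k\max(1-\gamma,0)<\beta<k$. For $\beta<k$ we have $\pi_\ell w^\beta\le C$.

**Lemma 1.** *If $\beta$ is admissible, then $\|Q_{j,\ell}\|_\beta\le C$. There is also $\kappa<1$ such that $\pi_\ell F=0$ implies*

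$$\|Q_{j,\ell}F\|_\beta\le C\kappa^{\ell-j}\|F\|_\beta,\qquad|T_{j+1}Q_{j+1,\ell}F(u)|\le C\kappa^{\ell-j}\|F\|_\beta\,e^{-b|u|^2}.$$

*The same holds with $Q$, $T$ and $\pi$ in every cycle.*

Proof. Put $y_t=\|Q_{\ell-t,\ell}F\|_\beta$ and $I_t=\pi_{\ell-t}|Q_{\ell-t,\ell}F|$. By (8), $I_t\le\pi_\ell|F|\le Cy_0$.

First we show that $I_t$ decays geometrically when $\pi_\ell F=0$. Let $\check P_j$ be the kernel that applies $P_j^m$ and then divides the state by $a$. Reversibility gives the identity of signed measures $(Q_jF)\pi_{j-1}=(F\pi_j)\check P_j$.

For $V(v)=|v|$ we have $\check P_jV\le V/a+C$, since the Metropolis displacement is at most the sum of the lengths of the proposed increments. A fixed small ball about the origin lies in every $X_j$. From any bounded set, the proposal density and the acceptance probability into this ball are bounded below. So on every sublevel set of $V$, all the kernels $\check P_j$ dominate a fixed positive multiple of a fixed uniform distribution. Extend them to $\mathbb R^k$ by using the transition from $0$ at points outside $X_j$.

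Hairer and Mattingly (2011, Theorem 1.3) show that such drift and minorization conditions imply a strict one-step contraction of signed measures of mass zero, in a norm $\int(1+b'V)\,d|\cdot|$ with $b'>0$. Both $b'$ and the contraction factor depend only on the constants in the two conditions. Hence $I_t\le C\kappa_0^ty_0$ for some $\kappa_0<1$.

Next, (11) and $e^{-b|z|^2}w(z)^\beta\le C|z|^{-\beta}$ give

$$\|D_{j,j+t}\|_\beta\le C\kappa_1^t,\qquad\kappa_1=\lambda a^{-\beta}<1.\tag{12}$$

Split the integral in (10) at $|y|=R_0\ge1$. The inner part is at most $C_{R_0}\pi_\ell|F|$. The outer part is at most $Ce^{-R_0}e^{(\beta+1)a|u|}\|F\|_\beta$. So for every $\varepsilon>0$,

$$|T_\ell F(u)|\le\big(\varepsilon\|F\|_\beta+C_\varepsilon\pi_\ell|F|\big)e^{-b|u|^2}.\tag{13}$$

Expanding according to the first factor $T$ gives

$$Q_{j,\ell}=D_{j,\ell}+\sum_{l=j}^{\ell-1}D_{j,l}T_{l+1}Q_{l+1,\ell}.\tag{14}$$

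Therefore, with $C_1$ independent of $\varepsilon$,

$$y_t\le C_1\kappa_1^ty_0+C_1\sum_{i<t}\kappa_1^{t-1-i}(\varepsilon y_i+C_\varepsilon I_i).$$

Take $\kappa=1$ in general, and $\max(\kappa_0,\kappa_1)<\kappa<1$ in the centered case. Choose $\varepsilon$ with $C_1\varepsilon\le(\kappa-\kappa_1)/2$. Induction gives $y_t\le C\kappa^ty_0$, and (13) gives the remaining bound. The argument applies unchanged to $Q$. ■

Put $\gamma_*=\min(\gamma,1/2)$ and $\epsilon_N=N^{-\gamma_*/2}$. Let $\Theta$ be the set of designs within $\epsilon_N$ of $\bar\theta$ in the maximum norm.

**Lemma 2.** *For admissible $\beta$ and $\theta,\theta'\in\Theta$,*

$$\|Q_\ell^\theta-Q_\ell^{\theta'}\|_\beta+|\pi^\theta_\ell-\pi_\ell^{\theta'}|(w^\beta)\le C|\theta-\theta'|,$$

$$\|Q^\theta_{j,\ell}\|_\beta\le C,\qquad\|Q^\theta_{j,\ell}-Q^{\theta'}_{j,\ell}\|_\beta\le CL|\theta-\theta'|.$$

Proof. The derivative of $\zeta(a^{2\ell}\tau_\ell)$ in $\tau_\ell$ is $\pi_\ell^\theta h_\ell$, which is bounded. So $G_\ell^\theta$, $\pi^\theta_\ell$ and their derivatives in $\theta$ are bounded by $Ce^{-b|u|^2}$.

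A nonzero acceptance probability has the form $\alpha=\min(1,Ke^{\tau_\ell d})$, where $K$ is a ratio of values of $p^{(0)}$. Where $\alpha<1$, its derivative in $\tau_\ell$ has absolute value $\alpha|\log\alpha-\log K|/\tau_\ell\le C$. The proposal densities and their derivatives in $S_\ell$ are bounded by a multiple of one normal density.

Let $\bar P$ be the identity plus convolution with that density. Then $P^\theta_\ell\le C\bar P$ and $|P_\ell^\theta-P_\ell^{\theta'}|\le C|\theta-\theta'|\bar P$. Since $\bar Pw^\beta\le Cw^\beta$ and $e^{-b|u|^2}w(au)^\beta\le Cw(u)^\beta$, the first assertion follows.

For the others use

$$Q^\theta_{j,\ell}-Q^{\theta'}_{j,\ell}=\sum_{l=j+1}^\ell Q^\theta_{j,l-1}(Q_l^\theta-Q_l^{\theta'})Q^{\theta'}_{l,\ell}.$$

With $\theta'=\bar\theta$, Lemma 1 shows that $M=\max_{j,\ell}\|Q^\theta_{j,\ell}\|_\beta$ satisfies $M\le C+CL\epsilon_NM$. Hence $M\le C$. The same identity then gives the last assertion. ■

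For a function of interest $f$, define

$$f^\theta(u)=f(\tau_L^{1/2}u)-\pi_L^\theta[f(\tau_L^{1/2}\cdot)],\qquad f_L=f^{\bar\theta}.$$

Then $|f_L(u)|\le C(1+|u|^2)$, $f_L\to f$ pointwise, and $\|f^\theta-f^{\theta'}\|_\beta\le C|\theta-\theta'|$.

Put $B_L=f_L$ and $B_j=T_{j+1}Q_{j+1,L}f_L$ for $j<L$. For $z\in X_L$ put $\tilde g_l=g_{L-l+1}(a^{-l}z)$. Equation (14) becomes

$$Q_{L-t,L}f_L(a^{-t}z)=\sum_{i=0}^tB_{L-i}(a^{-i}z)\prod_{l=i+1}^t\tilde g_l.\tag{15}$$

**Lemma 3.** *Suppose $\lambda>1$. There is $\beta_1>k(1-\gamma)$ such that, for $1\le t\le L$, the absolute values of the terms in (15) sum to at most $C\lambda^t(1+|z|)^{-\beta_1}$. The limit (2) exists and $|\phi_f(z)|\le C(1+|z|)^{-\beta_1}$. If $t\to\infty$ and $L-t\to\infty$, then $\lambda^{-t}Q_{L-t,L}f_L(a^{-t}z)\to\phi_f(z)$.*

Proof. By (11) and Lemma 1, term $i$ is at most $C\lambda^t(\kappa/\lambda)^ie^{-b|a^{-i}z|^2}$ in absolute value. Summing gives the bound, with $a^{\beta_1}=\lambda/\kappa$.

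For fixed $i$, dominated convergence gives $B_{L-i}\to B^{(i)}$ pointwise, where $B^{(0)}=f$ and $B^{(i)}=TQ^{i-1}f$. For fixed $z$ we have $\tilde g_l=g(a^{-l}z)[1+O(a^{l-L})]$, and $\sum_{l\le t}a^{l-L}\to0$. So $\lambda^{-t}$ times (15) converges to

$$\sum_{i\ge0}\lambda^{-i}B^{(i)}(a^{-i}z)\prod_{l>i}\frac{g(a^{-l}z)}{\lambda}.\tag{16}$$

The infinite products converge to positive numbers, since $g$ is positive and locally Lipschitz with $g(0)=\lambda$. The same argument applied to $Q$ identifies (16) with (2). ■

### 5.3 Particle bounds and proof of Proposition 1

Modify the algorithm by replacing $\tau_\ell$ or $S_\ell$ with its reference value whenever it is undefined or differs from that value by more than $\epsilon_N$. The resulting design $\hat\theta$ lies in $\Theta$. We work with this modified algorithm from now on, and show below that it coincides with the original with probability tending to one.

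Hats denote evaluation at $\hat\theta$. Let $\mathcal F_\ell$ be the history through cycle $\ell$. Then $\hat\tau_\ell$ and $\hat S_\ell$ are $\mathcal F_{\ell-1}$-measurable.

Let $\mu_\ell$ be the empirical distribution of the scaled particles. Following Del Moral (2004), define unnormalized measures by

$$\nu_\ell=Z_\ell\mu_\ell,\qquad Z_0=1,\qquad Z_\ell=\nu_{\ell-1}\hat G_\ell.$$

Given $\mathcal F_{\ell-1}$, the particles of cycle $\ell$ are independent with law $\Phi_\ell=\nu_{\ell-1}\hat Q_\ell/Z_\ell$. Set $\Phi_0=\pi_0$, $\Delta_\ell=Z_\ell(\mu_\ell-\Phi_\ell)$ and $\mathcal E_\ell=\nu_\ell-\hat\pi_\ell$. By (8),

$$\mathcal E_\ell=\mathcal E_{\ell-1}\hat Q_\ell+\Delta_\ell=\sum_{j=0}^\ell\Delta_j\hat Q_{j,\ell}.\tag{17}$$

Because (8) holds for every design, adaptation enters (17) only at second order. Beskos et al. (2016) use this kind of cancellation at a fixed horizon.

**Lemma 4.** *Let $\beta$ be admissible.*

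*(a) For nonrandom $F$, $|E\nu_\ell F-\pi_\ell F|\le CL\epsilon_N\|F\|_\beta$. In particular $E\nu_\ell w^\beta\le C$.*

*(b) Suppose also $\beta>k/2$. Let $(F^\omega)$ be a nonrandom family indexed by a subset of $[-C,C]^d$, $d\le CL$, with $\|F^\omega\|_\beta\le C$ and $\|F^\omega-F^{\omega'}\|_\beta\le CN|\omega-\omega'|$. Then for every $\delta>0$,*

$$E\sup_\omega|\Delta_\ell F^\omega|+E\sup_\omega|\mathcal E_\ell F^\omega|\le C_\delta N^{\beta/k-1+\delta}.$$

Proof. (a) Telescoping gives

$$E\nu_\ell F-\pi_\ell F=\sum_{j=1}^\ell E\,\nu_{j-1}(\hat Q_j-Q_j)Q_{j,\ell}F.$$

This is bounded by $CL\epsilon_NM\|F\|_\beta$, where $M=\max_jE\nu_jw^\beta<\infty$. Taking $F=w^\beta$ shows that $M\le C$.

(b) Choose $p\in(1,2)$ with $\beta/k<1/p<\beta/k+\delta$. Take an $N^{-2}$-net of the index set. Its log cardinality is at most $K=CL\log N$. Condition on $\mathcal F_{\ell-1}$ and write $Y=\Phi_\ell w^{p\beta}\ge1$. There are three contributions to the conditional mean of $\sup_\omega|(\mu_\ell-\Phi_\ell)F^\omega|$.

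- Passing to the net contributes at most $CY/N$.
- The set $\{w^\beta>N^{1/p}\}$ contributes at most $CN^{1/p-1}Y$.
- On the complement, the functions are bounded by $CN^{1/p}$ and have variance at most $CN^{2/p-1}Y$. Bernstein's inequality and a union bound give an expected maximum of at most $C[(KY)^{1/2}+K]N^{1/p-1}$.

Multiply by $Z_\ell$ and use $E(Z_\ell Y)=E\nu_\ell w^{p\beta}\le C$. This gives $E\sup_\omega|\Delta_\ell F^\omega|\le CKN^{1/p-1}$.

By Lemma 2, this bound also applies to the family $Q^\theta_{j,\ell}F^\omega$ indexed by $(\theta,\omega)$. Summing over $j$ in (17) completes the proof. ■

Taking $\beta$ near $k(1-\gamma_*)$ makes the exponent in (b) arbitrarily close to $-\gamma_*$.

**Proof of Proposition 1.** Apply Lemma 4(b) to $e^{th_\ell(u)}$ times $1$, $u_i$ or $u_iu_j$, for $t$ in a large fixed interval $[0,t_0]$. With probability tending to one, $\mathcal E_\ell$ is at most $\epsilon_N^{3/2}$ in absolute value on all these functions, for all $\ell\le L$. In particular,

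$$\max_\ell|Z_\ell-1|\le\epsilon_N^{3/2}.\tag{18}$$

Work on this event. The integrals $\hat\pi_\ell e^{th_\ell}$ are bounded below. So the empirical log relative effective sample size differs from $R(\hat r_{\ell-1},r')$ by at most $C\epsilon_N^{3/2}$ for $\hat r_{\ell-1}\le r'\le2\bar r_\ell$.

By $\zeta''>0$ and (6), $r'\,\partial R/\partial r'\le-b$ in a fixed relative neighborhood of $(\bar r_{\ell-1},\bar r_\ell)$, uniformly in $\ell$. The empirical equation therefore has a root with

$$|\log r_\ell-\log\Gamma(\hat r_{\ell-1})|\le C\epsilon_N^{3/2}.$$

The root is unique, by the convexity argument used for $R$.

Let $\delta_\ell=|\log(r_\ell/\bar r_\ell)|$. Then $\delta_1\le C\epsilon_N^{3/2}$. As long as no replacement has occurred, (7) gives

$$\delta_\ell\le(1+Ca^{-\ell})\delta_{\ell-1}+C\epsilon_N^{3/2}.$$

Hence $\delta_\ell\le CL\epsilon_N^{3/2}=o(\epsilon_N)$.

The scaled weighted variance is within $C\epsilon_N^{3/2}$ of the variance of $\hat\pi_\ell$, and hence within $CL\epsilon_N^{3/2}$ of the variance of $\pi_\ell$. By induction no replacement ever occurs. The two algorithms thus coincide on this event, and Proposition 1 follows. ■

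### 5.4 Proof of Proposition 2(a) and (b)

We have $e_N(f)=\mathcal E_Lf^{\hat\theta}/Z_L$. Apply Lemma 4(b) to $(f^\theta-f_L)/\epsilon_N$ and use (18). For every $\gamma$ this gives

$$e_N(f)=[1+o_P(1)]\,\mathcal E_Lf_L+o_P(N^{-\gamma_*}).\tag{19}$$

Now let $\gamma\ge1/2$, so that $\epsilon_N=N^{-1/4}$. Write $f_\ell=Q_{\ell,L}f_L$, which has $\pi_\ell f_\ell=0$. Apply Lemma 4(b) to $(Q^\theta_{\ell,L}-Q_{\ell,L})f_L/(L\epsilon_N)$. Then (17) gives

$$\mathcal E_Lf_L=\sum_{\ell=0}^L\Delta_\ell f_\ell+o_P(N^{-1/2}).$$

Revealing the particles one at a time makes this sum a martingale. Cycle $\ell$ contributes conditional variance

$$N^{-1}\big[Z_\ell V_\ell-(Z_\ell\Phi_\ell f_\ell)^2\big],\qquad V_\ell=Z_\ell\Phi_\ell(f_\ell^2).$$

Since $Z_\ell\Phi_\ell=\hat\pi_\ell+\mathcal E_\ell-\Delta_\ell$, Lemmas 2 and 4 give, for $k/2<\beta<k$ and $\delta>0$,

$$E|Z_\ell\Phi_\ell F-\pi_\ell F|\le C\big(N^{\beta/k-1+\delta}+N^{-1/4}\big)\|F\|_\beta.\tag{20}$$

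In particular $\sum_\ell(Z_\ell\Phi_\ell f_\ell)^2\to0$ in probability.

We use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). It requires the summed conditional variances to converge in probability to a constant, together with the conditional Lindeberg condition.

*Part (a).* There is an admissible $\beta_0<k/2$, and Lemma 1 gives $\|f_{L-t}\|_{\beta_0}\le C\kappa^t$. Apply (20) to $f_\ell^2$ with $\beta>\max(2\beta_0,k/2)$. Together with (18), this shows that

$$\sum_\ell Z_\ell V_\ell=\sum_{t=0}^L\pi_{L-t}(f_{L-t}^2)+o_P(1).$$

Term $t$ is at most $C\kappa^{2t}$ and converges to $\pi[(Q^tf)^2]$. This identifies the limiting variance.

Choose $q>2$ with $q\beta_0<k$. By Lemma 4(a) and (18), the conditional $q$th absolute moments of the increments, scaled by $N^{1/2}$, sum to $O_P(LN^{1-q/2})$. This implies the Lindeberg condition.

*Part (b).* Here $\lambda=a^{k/2}$. For $t\ge1$, Lemma 3 gives

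$$|f_{L-t}(u)|\le Ca^{kt/2}(1+a^t|u|)^{-\beta_1},\qquad\beta_1>k/2.\tag{21}$$

The term $t=0$ is $O_P(N^{-1/2})$.

For the terms $t>n$, choose $q\in(3/2,2)$ with $q\beta_1>k$. Then $\pi_{L-t}|f_{L-t}|^q\le Ca^{kt(q/2-1)}$. Also $\||f_\ell|^q\|_{q\beta}\le C$ for $\beta$ slightly above $k/2$. By (18) we may insert the predictable indicators $1\{Z_\ell\le2\}$.

For martingale differences and $1\le q\le2$, $E|\sum X_i|^q\le2\sum E|X_i|^q$ (von Bahr and Esseen, 1965). With Lemma 4(a), this bounds the $q$th absolute moment of the sum over $t>n$ by

$$CN^{1-q}\big(N^{q/2-1}+L^2N^{-1/4}\big)=O(N^{-q/2}).$$

These terms are therefore also $O_P(N^{-1/2})$.

Finally consider $1\le t\le n$. Substitute $z=a^tu$ and use Lemma 3. The quantities $\pi_{L-t}(f_{L-t}^2)$ are bounded, and converge to $\pi(0)\int\phi_f^2$ as $t\to\infty$ with $t\le n$.

With $\beta=0.9k$, (21) gives $\|f_{L-t}^2\|_\beta\le Ca^{0.1kt}\le CN^{0.1t/n}$. Lemma 4(a) then gives $EV_{L-t}\le C$. For each $\varepsilon>0$, (20) with $\delta<0.1\varepsilon$ gives

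$$E|V_{L-t}-\pi_{L-t}(f_{L-t}^2)|\to0\quad\text{uniformly in }t\le(1-\varepsilon)n.$$

Letting $\varepsilon\to0$, we obtain $n^{-1}\sum_{t=1}^nZ_{L-t}V_{L-t}\to\pi(0)\int\phi_f^2$ in probability.

By (21), the increments scaled by $(N/n)^{1/2}$ are at most $CZ_\ell n^{-1/2}$ in absolute value. So the Lindeberg condition holds. Since $n\sim\log N/(k\log a)$, part (b) follows. ■

### 5.5 Proof of Proposition 2(c)

We compare the characteristic function with that of a Poisson branching process, and then isolate the contribution of the particles that do not move.

Fix $\xi$ and $0<\delta<\min\{\gamma/12,(1-2\gamma)/3\}$. Put

$$\xi_N=\xi N^{\gamma-1},\qquad\beta=k(1-\gamma+\delta),\qquad p=(1-\gamma+2\delta)^{-1}.$$

Then $1<p<2$, both $\beta$ and $p\beta$ are admissible, and $p(1-\gamma)\ge1-4\delta$. On the half-plane $\operatorname{Re}y\le0$ the exponential is 1-Lipschitz, and for $1\le q\le2$,

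$$|\psi(y)|\le2|y|^q,\qquad|\psi(y)-\psi(y')|\le2|y-y'|\,(|y|+|y'|)^{q-1}.\tag{22}$$

Define nonrandom functions by

$$F_L=\mathrm i\xi_Nf_L,\qquad F_{\ell-1}=Q_\ell(e^{F_\ell}-1).$$

By induction $\operatorname{Re}F_\ell\le0$ and $|F_\ell|\le Q_{\ell,L}|F_L|$. Lemma 1 gives

$$\|F_\ell\|_\beta\le CN^{\gamma-1},\qquad\|\psi(F_\ell)\|_{p\beta}\le2\big\||F_\ell|^p\big\|_{p\beta}\le CN^{4\delta-1}.\tag{23}$$

Iterating the recursion gives

$$F_\ell=Q_{\ell,L}F_L+\sum_{j>\ell}Q_{\ell,j}\psi(F_j).\tag{24}$$

*Step 1: removing interaction and adaptation.* Put

$$U_\ell=N(\mathcal E_\ell+\pi_\ell)F_\ell=N\nu_\ell F_\ell+N(\pi_\ell-\hat\pi_\ell)F_\ell.$$

Then $U_L=\mathrm i\xi N^\gamma\mathcal E_Lf_L$.

The first term in (24) is imaginary, so $N\|\operatorname{Re}F_\ell\|_{p\beta}\le CLN^{4\delta}$. Since $\operatorname{Re}\nu_\ell F_\ell\le0$, Lemma 2 gives the sure bound

$$\operatorname{Re}U_\ell\le CL\epsilon_NN^{4\delta}\le1.$$

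For $\ell\ge1$, let $\mathcal G_\ell\in\mathcal F_{\ell-1}$ be the event on which

$$|Z_\ell-1|\le\epsilon_N,\qquad\nu_{\ell-1}w^{p\beta}\le N^\delta,\qquad N|\mathcal E_{\ell-1}(\hat Q_\ell-Q_\ell)F_\ell|\le\epsilon_NN^{3\delta}.$$

By Lemmas 2 and 4, the three left sides have expectations at most $CN^{2\delta-\gamma}$, $C$ and $C\epsilon_NN^{2\delta}$. Hence $\Pr(\mathcal G_\ell^c)\le CN^{-\delta}$.

Conditional independence gives

$$E(e^{U_\ell}\mid\mathcal F_{\ell-1})=e^{N(\pi_\ell-\hat\pi_\ell)F_\ell}(1+y)^N,\qquad y=\Phi_\ell(e^{Z_\ell F_\ell}-1).$$

On $\mathcal G_\ell$ we have $|y|\le CN^{\gamma-1+\delta}$, so $(1+y)^N=\exp\{Ny+O(N^{-\delta})\}$.

For $\operatorname{Re}F\le0$, the function $t\mapsto e^{tF}-1-t(e^F-1)$ vanishes at $t=1$. Its derivative $F(e^{tF}-1)-\psi(F)$ is bounded by $C|F|^p$ for $t\in[1/2,2]$. Thus on $\mathcal G_\ell$,

$$Ny=N\nu_{\ell-1}\hat Q_\ell[F_\ell+\psi(F_\ell)]+O(\epsilon_NN^{5\delta}).$$

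Add $N(\pi_\ell-\hat\pi_\ell)F_\ell$ to the main term and subtract $U_{\ell-1}$. By (8) the result is exactly

$$N\mathcal E_{\ell-1}(\hat Q_\ell-Q_\ell)F_\ell+N\nu_{\ell-1}(\hat Q_\ell-Q_\ell)\psi(F_\ell)+N(\hat\pi_{\ell-1}-\pi_{\ell-1})Q_\ell\psi(F_\ell).$$

On $\mathcal G_\ell$ each of these terms is $O(\epsilon_NN^{5\delta})=O(N^{-\delta})$. Off $\mathcal G_\ell$ use the bound on real parts. It follows that $|Ee^{U_\ell}-Ee^{U_{\ell-1}}|\le CN^{-\delta}$.

At the initial cycle, $Ee^{U_0}=[1+\pi_0(e^{F_0}-1)]^N=e^{u_N}+o(1)$, where

$$u_N=N\pi_0(e^{F_0}-1)=N\sum_{\ell=0}^L\pi_\ell\psi(F_\ell).$$

The second equality uses (8), (24) and $\pi_LF_L=0$. Summing over cycles,

$$E\exp\{\mathrm i\xi N^\gamma\mathcal E_Lf_L\}=e^{u_N}+o(1).\tag{25}$$

*Step 2: linearizing after an accepted move.* Define

$$\tilde F_L=F_L,\qquad\tilde F_{\ell-1}=D_\ell(e^{\tilde F_\ell}-1)+\mathrm i\xi_NB_{\ell-1}.$$

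Again $\operatorname{Re}\tilde F_\ell\le0$. By (24), $F_\ell$ satisfies the same recursion with the extra term $T_\ell\sum_{j\ge\ell}Q_{\ell,j}\psi(F_j)$. By (13), (23) and Lemma 1, that term is uniformly bounded by $CLN^{4\delta-1}$. Therefore

$$|F_{\ell-1}-\tilde F_{\ell-1}|\le D_\ell|F_\ell-\tilde F_\ell|+CLN^{4\delta-1}.$$

By (12), $\|F_\ell-\tilde F_\ell\|_\beta\le CLN^{4\delta-1}$, and so $\|\tilde F_\ell\|_\beta\le CN^{\gamma-1}$. Since $(p-1)(1-\gamma)\ge\gamma-4\delta$, (22) gives

$$N\sum_\ell\pi_\ell|\psi(F_\ell)-\psi(\tilde F_\ell)|\le CL^2N^{8\delta-\gamma}\to0.$$

So $\tilde F_\ell$ may replace $F_\ell$ in $u_N$. The term $\ell=L$ is $O(N^{2\gamma-1})$ and may be dropped.

Put $Y_t(z)=\tilde F_{L-t}(a^{-t}z)$ and write $t=n+j$. Then

$$u_N=\vartheta_N\sum_{j=1-n}^{L-n}a^{-kj}\int_{X_L}\pi_{L-n-j}(a^{-n-j}z)\,\psi\big(Y_{n+j}(z)\big)\,dz+o(1),\tag{26}$$

where

$$Y_0=\mathrm i\xi_Nf_L(z),\qquad Y_t=\tilde g_t\,(e^{Y_{t-1}}-1)+\mathrm i\xi_NB_{L-t}(a^{-t}z).\tag{27}$$

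*Step 3: domination.* Iterate (27), using $|e^Y-1|\le|Y|$. Lemma 3 gives

$$|Y_t(z)|\le C|\xi_N|\lambda^t(1+|z|)^{-\beta_1}\qquad(t\ge1).$$

Also $\xi_N\lambda^n=\xi\vartheta_N^{\gamma-1}$ is bounded. Choose $q$ with $\max(1,k/\beta_1)<q<1/(1-\gamma)$. By (22), the integrand in (26), including the factor $a^{-kj}$, is at most

$$C(\lambda^2a^{-k})^j(1+|z|)^{-2\beta_1}\quad(j\le0),\qquad C(\lambda^qa^{-k})^j(1+|z|)^{-q\beta_1}\quad(j>0).$$

Because $\lambda^q<a^k<\lambda^2$, this bound is summable and integrable. The same bounds show that (3) converges absolutely and is continuous in $\xi$.

*Step 4: the limit.* It suffices to consider subsequences with $\vartheta_N\to\vartheta$. Put $\xi_0=\xi\vartheta^{\gamma-1}$.

For $\operatorname{Re}y\le0$ define $\chi(y)=\lambda(Ee^{yW/\lambda}-1)$, which has nonpositive real part. Conditioning the Galton–Watson process on its first generation gives $Ee^{yW}=e^{\chi(y)}$. Hence

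$$\chi(\lambda y)=\lambda(e^{\chi(y)}-1),\qquad\chi(y)=y+O(|y|^2).$$

We claim that for fixed $z$ and $j$,

$$Y_{n+j}(z)\to\chi\big(\mathrm i\xi_0\lambda^j\phi_f(z)\big).\tag{28}$$

The linearization of (27) is solved by $Y_t^{\rm lin}=\mathrm i\xi_NQ_{L-t,L}f_L(a^{-t}z)$. Subtracting the two recursions and using (11),

$$|Y_t-Y_t^{\rm lin}|\le C\sum_{i<t}\lambda^{t-i}|Y_i|^2\le C_z(\xi_N\lambda^t)^2.$$

For a fixed integer $J>|j|$, Lemma 3 therefore gives

$$\limsup_N\big|Y_{n-J}-\chi(\mathrm i\xi_0\lambda^{-J}\phi_f(z))\big|\le C_z\lambda^{-2J}.$$

In each of the next $J+j$ steps, $\tilde g_t\to\lambda$ and the last term of (27) vanishes in the limit. The limiting map $y\mapsto\lambda(e^y-1)$ is $\lambda$-Lipschitz on the left half-plane. So the limit superior of the error in (28) is at most $C_z\lambda^{j-J}$. Letting $J\to\infty$ proves (28).

Dominated convergence in (26) now gives

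$$u_N\to\vartheta\,\pi(0)\sum_{j\in\mathbb Z}a^{-kj}\int\psi\big(\chi(\mathrm i\xi_0\lambda^j\phi_f(z))\big)\,dz.$$

Write $\Omega(y)=E\psi(yW)=e^{\chi(y)}-1-y$. Then $\lambda\Omega(y/\lambda)=\chi(y)-y$, so

$$\psi(\chi(y))=\Omega(y)-\lambda\Omega(y/\lambda).$$

Shifting $j$ in the second term produces the factor $1-\lambda a^{-k}=1-s_0^m$. Hence $u_N\to\vartheta\Lambda_f(\xi_0)$. This is also the limit of $N\Lambda_f(\xi N^{\gamma-1})=\vartheta_N\Lambda_f(\xi\vartheta_N^{\gamma-1})$.

By (25) and Lévy's continuity theorem, $N^\gamma\mathcal E_Lf_L$ converges in distribution along the subsequence. Equation (19) transfers the limit to $N^\gamma e_N(f)$. Every subsequence has a further subsequence of this kind, which proves part (c). ■

### 5.6 Proof of Proposition 3

We first show that $\phi_f$ is nonzero on a set of positive measure for the two stated functions.

Let $\mathcal I=\{1\}$ or $\{1,2\}$. Consider the cone of functions that are odd in each coordinate in $\mathcal I$ and nonnegative on $O=\{u:u_i>0\text{ for }i\in\mathcal I\}$. Dilation and multiplication by a nonnegative radial function preserve this cone. The rejection probability of $P$ is radial.

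The accepted part of $P$ also preserves the cone. Its acceptance probability from $u$ to $y$ depends only on $|u|$ and $|y|$. Folding the integral onto $O$ replaces the proposal density by

$$\prod_{i\in\mathcal I}\big[\varphi(y_i-u_i)-\varphi(y_i+u_i)\big]\prod_{i\notin\mathcal I}\varphi(y_i-u_i),$$

where $\varphi$ is the $\mathcal N(0,c)$ density. This is nonnegative for $u,y\in O$.

Both $Q$ and $T$ are sums of compositions of these operations, so they preserve the cone. For $f(u)=\prod_{i\in\mathcal I}u_i$, every term of (16) is therefore nonnegative on $O$, and the first term is positive. Thus $\phi_f>0$ on $O$.

The map $f\mapsto\phi_f$ is linear and commutes with orthogonal transformations. This settles $f(u)=v'u$. Now let $k\ge2$, and suppose that $\phi_f=0$ almost everywhere for $f(u)=(v'u)^2-|v|^2$ and one $v\ne0$. Then the same holds for every $v$, and by polarization it holds for $f(u)=u_1u_2$. That is a contradiction.

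The limiting variance in Proposition 2(a) is at least $\pi(f^2)>0$, and the variance in (b) is now positive as well. In (c), $\operatorname{Re}\Lambda_f(\xi)<0$ for $\xi\neq0$. This is because, wherever $W\phi_f(z)\ne0$, we have $\cos(\xi\lambda^jW\phi_f(z))<1$ for all sufficiently negative $j$. Continuity and $\Lambda_f(\lambda\xi)=a^k\Lambda_f(\xi)$ give

$$\operatorname{Re}\Lambda_f(\xi)\le-b|\xi|^{1/(1-\gamma)}.$$

Every subsequential limit thus has an integrable characteristic function, and hence a density. This proves the assertions about $e_N(f)$.

Finally suppose $a^{2L}/N\to\infty$. By (5) and Proposition 1, the integral subtracted in the definition of $e_N(f)$ is $O_P(a^{-L})=o_P(N^{-1/2})$. With $\tilde v=(-H)^{-1/2}v$ it follows that

$$r_L^{1/2}v'(\bar x-x^*)=e_N(\tilde v'u)+o_P(d_N),$$

$$v'(r_L\widehat V+H^{-1})v=e_N\big((\tilde v'u)^2-|\tilde v|^2\big)+o_P(d_N).$$

The second line uses the fact that the squared standardized mean is $O_P(d_N^2)$. Since $d_N=O(N^{-1/2})$ exactly when $\gamma>1/2$, and this inequality is (4), the proof is complete. ■
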